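# Minimax rates of recursive kernel-type estimation for spatial data under any enumeration of the sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sites of a stationary random field are read once, and only $B$ bits are kept between readings. We estimate, at a fixed point, a Hölder joint density or bounded regression function of neighbouring values. For polynomially mixing fields with bounded joint densities, we determine the minimax risk up to constant factors, for every enumeration of $n$ sites known in advance and every $B\ge C\log^2 n$. The sample size in the classical bandwidth equation is replaced by the value of an explicit packing program. The lower bound covers all recursive procedures, and a kernel estimator attains it. For nearest-neighbour regression we derive the rates of tiled, lexicographic, interlaced and random scans. We also determine the minimax MISE up to a logarithmic factor in the memory.

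*Keywords:* Bandwidth selection; Regression estimation; Spatial data; Recursive estimation; Memory constraints; Minimax risk

## 1. Introduction

Recursive kernel estimators go back to Wolverton and Wagner (1969). For independent observations they attain the usual rates without storing the sample; see Hall and Patil (1994) and Mokkadem et al. (2009). Kernel estimation on random fields was developed by Tran (1990), among others. Bouzebda and Slaoui (2018) joined the two subjects. They enumerate the sites as $s_1,\dots,s_n$ and study a recursive version of the kernel-type process of Einmahl and Mason (2000), of the form

$$\widehat\Psi_t(x)=(1-\gamma_t)\widehat\Psi_{t-1}(x)+\gamma_th_t^{-d}f(Y_{s_t})K\big(h_t^{-1}(x-X_{s_t})\big).\tag{1.1}$$

They obtain its limit law, its almost sure rate and an optimal bandwidth. Their motivation is that a new site can be absorbed without the earlier data.

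This presupposes that the whole pair $(X_s,Y_s)$ is delivered at the site $s$. In spatial prediction and in conditional lattice models, $X_s$ consists of the values at the neighbours of $s$ (Besag, 1974; Biau and Cadre, 2004; Carbon et al., 2007). These values are read at different times, and something must be remembered in between. We ask what accuracy a recursion can then reach, which bandwidth it should use, and how the answers depend on the enumeration.

Most work on estimation with limited memory concerns observations that arrive whole; see Dagan and Shamir (2018), Quan and Lin (2024) and the survey of Berg et al. (2024). The closest results concern two parties who hold the two halves of independent pairs. Hadar et al. (2019) treat a correlation, and Liu (2023) treats a joint density at a point. Liu's one-way problem corresponds to a single cut in our stream. We borrow his device of recording the indices of the observations near $x$, and the comparison with an independent law, which goes back to Ahlswede and Csiszár (1986). Here one observation may arrive in many pieces, and the constraints at all $n$ cuts act together.

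Das et al. (2003) optimize the choice of records to retain in database joins, and Cohen et al. (2007) study the effect of the scan on sequential prediction. We know of no earlier minimax result under a memory constraint for a general enumeration.

We now fix the notation. Let $(Z_i)_{i\in\mathbb Z^N}$ be a strictly stationary $\mathbb R^p$-valued field with real coordinates $Z_{i,j}$. Given distinct pairs $(v_k,j_k)\in\mathbb Z^N\times\{1,\dots,p\}$, $0\le k\le d$, with $d\ge1$, put

$$X_i=(Z_{i+v_1,j_1},\dots,Z_{i+v_d,j_d}),\qquad Y_i=Z_{i+v_0,j_0}.$$

Let $g$ be the density of $X_0$. For a measurable $f$ with $|f|\le1$, set

$$r(u)=\mathbb E(f(Y_0)\mid X_0=u),\qquad \Psi(u)=r(u)g(u).$$

In the *density case*, $f\equiv1$ and $W=\{v_1,\dots,v_d\}$. In the *regression case*, $f$ is not almost everywhere constant and $W=\{v_0,\dots,v_d\}$. We write $D=|W|$ and call $i+W$ the *window* $i$.

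An *enumeration* is any sequence $\mathbf s=(s_1,\dots,s_n)$ of distinct sites for which the set $\mathcal J$ of fully observed windows is nonempty. A *recursive estimator* is a function of $(M_n,\omega)$, where

$$M_t=F_t(M_{t-1},Z_{s_t},\omega),\qquad 1\le t\le n.\tag{1.2}$$

Here $M_t$ is a finite binary string, $M_0$ is empty, and $\omega$ is a random seed independent of the field. The measurable maps $F_t$ are arbitrary and may depend on $\mathbf s$. Only the length $|M_t|$ counts as memory.

Section 2 states the assumptions and the results. Section 3 contains some remarks, and Section 4 the proofs.

## 2. Assumptions and main results

A window $i\in\mathcal J$ is *open* at time $t$ if $\{s_1,\dots,s_t\}$ contains some but not all of its sites. Let $k_i(t)$ be the number of coordinates of $X_i$ read by then. For $0<h\le1$ put

$$c_h(k)=h^k\log(e/h^k),\qquad c_{i,h}(t)=c_h(k_i(t))\,\mathbf 1\{i\text{ is open at }t\}.$$

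**Definition 1.** The *effective sample size* of $\mathbf s$ is

$$m(B,h)=\max\Big\{\sum_{i\in\mathcal J}w_i:\ 0\le w_i\le1,\quad \sum_{i\in\mathcal J}w_i\,c_{i,h}(t)\le B\ \text{ for all }t\Big\}.\tag{2.1}$$

The cost $c_h(k)$ is at most $1$ and is nonincreasing in $k$. For $h'<h$ we have $c_{h'}(k)\le c_h(k)\le(h/h')^dc_{h'}(k)$, so that

$$m(B,h)\le m(B,h')\le(h/h')^d\,m(B,h).\tag{2.2}$$

Let $B\ge1$; then $1\le m(B,h)\le n$. Fix $\beta>0$ and put $a=2\beta+d$. By (2.2), there is a unique $h_*\in[n^{-1/a},1]$ such that

$$h_*^{2\beta+d}\,m(B,h_*)=1.\tag{2.3}$$

Fix $x\in\mathbb R^d$. Let $\mathcal P$ be the class of stationary fields satisfying the following conditions.

**(A1)** The functions $\Psi$ and $g$ have $\beta$-Hölder norm at most $L$ on $\mathbb R^d$, and $g(x)\ge1/L$. The norm includes the suprema of the derivatives of all orders less than $\beta$.

**(A2)** For every $k$, any $k$ distinct real coordinates of the field have a joint density bounded by $L^k$.

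**(A3)** For $i\ne0$, the strong mixing coefficient between $(Z_j)_{j\in W}$ and $(Z_j)_{j\in i+W}$ is at most $L\|i\|^{-2N}$.

Condition (A2) holds, for example, if each coordinate has conditional density at most $L$ given the others. Throughout, $L$ exceeds a constant $L_0\ge1$ depending on $N,p,(v_k,j_k),f,\beta,x$. The constants $c,C$, and those in $\asymp$, depend only on these quantities and $L$. They never depend on $n$, $\mathbf s$ or $B$.

Define

$$R(\mathbf s,B)=\inf\ \sup_{\mathcal P}\ \mathbb E\big(\widehat\Psi-\Psi(x)\big)^2,$$

where the infimum runs over recursive estimators with $|M_t|\le B$ always. Define $\bar R(\mathbf s,B)\le R(\mathbf s,B)$ in the same way under the weaker constraint $\sup_{\mathcal P}\max_t\mathbb E|M_t|\le B$.

**Theorem 1.** *For every enumeration $\mathbf s$ and every $B\ge1$:*

*(i) $\bar R(\mathbf s,B)\ge c\,h_*^{2\beta}$;*

*(ii) $\bar R(\mathbf s,B)\le Ch_*^{2\beta}$ if $B\ge C\log(e/h_*)$;*

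*(iii) $R(\mathbf s,B)\le Ch_*^{2\beta}$ if $B\ge C\log^2(e/h_*)$.*

*In the regression case the same statements hold for the estimation of $r(x)$.*

Thus $R(\mathbf s,B)\asymp h_*^{2\beta}$ whenever $n\ge2$ and $B\ge C\log^2n$. The rate is attained by a kernel estimator with bandwidth $h_*$, run on a set of windows obtained by rounding (2.1).

**Remark 1.** If $D=1$, no window is ever open, so $m=n$ and we obtain the classical rate $n^{-2\beta/a}$. If each window has two sites carrying $d/2$ covariates each, and all first sites precede all second sites, then $m=\min\{|\mathcal J|,B/c_h(d/2)\}$. For large $|\mathcal J|$ this gives the one-way rate of Liu (2023).

The next two theorems concern *nearest-neighbour regression*. Here $p=1$, $N\ge2$, $Y_i=Z_i$, and $X_i$ lists the values at the $d=2N$ neighbours of $i$. The sites are $\{1,\dots,q\}^N$, and $n=q^N$ is large.

**Theorem 2.** *Consider nearest-neighbour regression with $C\log^2n\le B\le n$.*

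*(i) (Tiles.) If the box is cut into cubes of side $3$, read one after another with the remainder last, then $R\asymp n^{-2\beta/a}$.*

*(ii) (Lexicographic order.)*
$$R\asymp n^{-2\beta/a}+\Big(\frac{\log n}{n^{1/N}B}\Big)^{2\beta/(a-1)}.$$

*(iii) (Interlaced order.) If the $3^N$ residue classes modulo $3$ are read one after another, then*
$$R\asymp n^{-2\beta/a}+\Big(\frac{\log B}{B}\Big)^{2\beta/(a-1)}.$$
*No enumeration of the box has a risk of larger order.*

*(iv) (Random order, known in advance.) For a uniformly random enumeration, with probability tending to one,*
$$R\asymp\max_{0\le j\le d}\Big\{n\Big(\frac B{\log n}\Big)^j\Big\}^{-\frac{2\beta}{(j+1)(a-j/2)}}.$$

The memory needed for the classical rate is therefore of order $n^{1-1/N-1/a}\log n$ in case (ii), and $n^{1-1/a}\log n$ in cases (iii) and (iv). For a planar field with $\beta=2$, the classical rate is $n^{-1/2}$. It takes $O(\log^2n)$ bits by tiles, order $n^{3/8}\log n$ bits row by row, and order $n^{7/8}\log n$ bits for a typical enumeration.

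Sites may also be added without notice. To model this, let $\mathbf s$ be uniformly random and independent of the field and the seed, and let $F_t$ depend on $\mathbf s$ only through $s_1,\dots,s_t$. The output may depend on $\mathbf s$. Let $R^{\rm on}(n,B)$ be the resulting minimax risk, with $|M_t|\le B$ and the expectation taken over $\mathbf s$ as well.

**Theorem 3.** *Consider nearest-neighbour regression, and let $n^\varepsilon\le B\le n^{1-1/a-\varepsilon}$ for a fixed $\varepsilon>0$. For large $n$, with constants depending also on $\varepsilon$,*
$$R^{\rm on}(n,B)\asymp B^{-2\beta/(a-1)}.$$

In this range, further sites do not improve the order of the risk.

Finally, return to a known enumeration and a general window. Define $R^{\rm int}(\mathbf s,B)$ like $R(\mathbf s,B)$, with the loss $\int_{[0,1]^d}(\widehat\Psi-\Psi)^2$.

**Theorem 4.** *Put $\rho(B)=B^{-2\beta/d}+m(B,1)^{-2\beta/a}$. For every enumeration with $n\ge2$ and every $B\ge C\log n$,*
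$$c\,\rho(B)\le R^{\rm int}(\mathbf s,B)\le C\rho(B/\log n).$$

## 3. Concluding remarks

Theorem 1 shows that, under its conditions, no coding or sketching of the past improves by more than a constant factor on a simple rule. One selects windows, and remembers those whose covariates have so far all fallen near $x$. A proposed scan can therefore be assessed before any data are taken, by solving (2.1) and (2.3).

Our estimators use $n$ and $\beta$, and the schedule of selected windows is not charged to the memory. Adaptation to $\beta$, unbounded $f$, several passes over the field, and the logarithmic gap in Theorem 4 are not treated here.

## 4. Proofs

We write $\ell=\log(e/h)$. The *load* of a set $\mathcal A\subset\mathcal J$ at time $t$ is $\sum_{i\in\mathcal A}c_{i,h}(t)$. Reducing indices modulo an integer larger than the diameter of $W$ splits $\mathcal J$ into a bounded number of *classes* of pairwise disjoint windows.

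### 4.1. Proof of Theorem 1 (ii) and (iii)

**Lemma 1.** *Let $\mathcal A$ consist of disjoint windows. Let $\zeta_i$ be a function of the values in window $i$, with $|\zeta_i|\le1$, that vanishes unless $X_i$ lies in a given cube of side $2h$. Then $\operatorname{Var}\sum_{i\in\mathcal A}\zeta_i\le C|\mathcal A|h^d$.*

*Proof.* By (A2), $\mathbb E\zeta_i^2\le(2Lh)^d$. For $i\ne j$, conditions (A2) and (A3) and the covariance inequality for bounded variables give
$$|\operatorname{Cov}(\zeta_i,\zeta_j)|\le\min\{2(2Lh)^{2d},\,4L\|i-j\|^{-2N}\}.$$
Sum the first bound over $\|i-j\|\le h^{-d/N}$ and the second over the remaining $j$. Both sums are $O(h^d)$. ∎

For the rest of this subsection, $h=h_*$ and $m=m(B,h)=h^{-a}$.

**Lemma 2.** *For $0<\delta<1$ there is $C_\delta$ such that, if $B\ge C_\delta\ell$, some set $\mathcal A$ of disjoint windows has $m/C_\delta\le|\mathcal A|\le m$ and load at most $3\delta B$ at all times.*

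*Proof.* Take optimal weights in (2.1), and a class of total weight at least $cm$. Keep each window $i$ of this class independently with probability $\delta w_i$. The expected number kept, $m'$, lies in $[c\delta m,m]$. If $m'<16$, a single window proves the lemma. Otherwise, by Chebyshev's inequality, at least $m'/2$ windows are kept with probability at least $3/4$.

A sum $S$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^S\le e^{2\mathbb ES}$, whence
$$\mathbb P(S>2\mathbb ES+y)\le e^{-y}.\tag{4.1}$$
The load changes only when a site of a kept window is read. Condition on window $i$ being kept, and apply (4.1) to the load of the other windows at its $D$ reading times. Summing over $i$, the load ever exceeds $1+2\delta B+y$ with probability at most $Dme^{-y}$.

Take $y=\log(4Dm)$. This probability is then at most $1/4$, and $1+y\le\delta B$ for large $C_\delta$. Choose a favourable outcome and discard windows until at most $m$ remain. ∎

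*The estimator.* Let $K$ be bounded and supported in $[-1,1]$, with $\int K=1$ and $\int u^jK(u)\,du=0$ for $1\le j<\beta$. Put $\kappa=\|K\|_\infty$. To *round* $z\in[-1,1]$ means to replace it by $\operatorname{sign}z$ with probability $|z|$, and by $0$ otherwise, using fresh randomness.

Each window $i\in\mathcal A$ receives a register $U_i=1$ on arrival of its first site. When its $k$th covariate is read, multiply $U_i$ by the rounding of $K((x_k-X_{i,k})/h)/\kappa$. In the regression case, when $Y_i$ is read, multiply $U_i$ by the rounding of $f(Y_i)$. When the window is complete, add $U_i$ to a counter $S$ and erase it. The output is
$$\widehat\Psi=\frac{\kappa^dS}{|\mathcal A|h^d},$$
truncated to $[-L,L]$.

Before truncation, the mean of $\widehat\Psi$ is the usual kernel smooth of $\Psi$, so its bias is $O(h^\beta)$. Given the field, the final $U_i$ are independent, and their conditional means satisfy Lemma 1. Also $\mathbb EU_i^2\le(2Lh)^d$. Hence
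$$\mathbb E(\widehat\Psi-\Psi(x))^2\le C\Big(h^{2\beta}+\frac1{|\mathcal A|h^d}\Big).\tag{4.2}$$
For the set of Lemma 2 this is $O(h^{2\beta})$.

*The memory.* The time $t$ determines which windows are open and their $k_i(t)$. At most $3\delta B$ open windows of $\mathcal A$ have $k_i(t)=0$. We store their registers in a fixed order, with two bits each.

Among the other open windows of $\mathcal A$, we list the index and sign of those with $U_i\ne0$. Let $N_t$ be their number. Each entry, and the counter, takes $O(\ell)$ bits. Thus
$$|M_t|\le C_1(\ell+\delta B+\ell N_t),\tag{4.3}$$
with $C_1$ independent of $\delta$.

By (A2), window $i$ is listed with probability at most $p_i=(2Lh)^{k_i(t)}$. Since $c_h(k)\ge h^k\ell$ for $k\ge1$, these $p_i$ have sum at most
$$\lambda:=3(2L)^d\delta B/\ell.$$
Fix $\delta$ small. Then (4.3) gives $\mathbb E|M_t|\le B$ when $B\ge C\ell$, which proves (ii).

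The windows are disjoint, so (A2) also bounds the probability that several given windows are all listed by the product of their $p_i$. With $j=\lceil e^2\lambda\rceil$,
$$\mathbb P(N_t\ge j)\le\lambda^j/j!\le e^{-j}\le e^{-\delta B/\ell}.$$
If the list would reach length $j$, enter a failure state and output $0$. For small $\delta$, (4.3) now gives $|M_t|\le B$ always. The list changes at most $Dm$ times, so failure has probability at most $Dme^{-\delta B/\ell}$. This is at most $h^{2\beta}$ when $B\ge C\ell^2$, which proves (iii).

To estimate $r(x)$, run a second recursion on the same windows with $f$ replaced by $1$, giving $\widehat g$. This changes only the constants. The estimator $\widehat r=\widehat\Psi/\max(\widehat g,1/L)$ satisfies
$$|\widehat r-r(x)|\le L\big(|\widehat\Psi-\Psi(x)|+|\widehat g-g(x)|\big).\qquad∎$$

### 4.2. An information inequality

Let $\nu$ be the standard Gaussian law on $\mathbb R^p$. Call $G:(\mathbb R^p)^W\to[-1,1]$ *degenerate* if its $\nu$-integral in any one site variable vanishes identically. For such $G$ and $0\le\theta\le1/2$ we construct a field.

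Give the sites independent labels, uniform on $W$. Call window $i$ *active* if $i+w$ has label $w$ for every $w\in W$. Distinct active windows are disjoint. Given the labels, the active windows receive independent vectors of law $(1+\theta G)\nu^W$. All other sites receive independent values of law $\nu$. Denote the resulting law by $P_{\theta,G}$, and the independent field ($\theta=0$) by $P_0$.

By degeneracy, every proper subvector of an active window has independent components of law $\nu$. A window contains no other translate of $W$. Hence the unconditional law of a window is
$$(1+\theta D^{-D}G)\,\nu^W.\tag{4.4}$$
The field is stationary, with a finite dependence range determined by $W$. Any $k$ coordinates have density at most $(3/2)^k(2\pi)^{-k/2}$. So (A2) and (A3) hold for $L\ge L_0$.

For $A\subsetneq W$ and a law $Q$ on $(\mathbb R^p)^A$, put $QG=\int G(z_A,\cdot)\,Q(dz_A)$, with $QG=G$ if $A=\emptyset$. Norms are $L^2$ norms under products of $\nu$. Let $k(A)$ be the number of covariates carried by $A$. Let $t_i$ be the time at which window $i$ is completed.

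**Proposition 1.** *Suppose that $\|G\|^2\le\sigma^2$ and that, for every nonempty $A\subsetneq W$ and every $Q$,*
$$c_h(k(A))\,\|QG\|^2\le\sigma^2\,\mathrm{KL}(Q\,\|\,\nu^A).\tag{4.5}$$
*Consider a recursion (1.2) with $\max_t\mathbb E|M_t|\le B$ under $P_{\theta,G}$. Let $\Delta$ be the Kullback–Leibler divergence of the law of $(M_n,\omega)$ under $P_{\theta,G}$ from its law under $P_0$. There are numbers $w_i(t)\in[0,1]$, for $i\in\mathcal J$ and $0\le t<t_i$, nonincreasing in $t$, such that*
$$\sum_{i\text{ open at }t}c_{i,h}(t)\,w_i(t)\le6B\quad\text{for all }t,\qquad \Delta\le\theta^2\sigma^2\sum_{i\in\mathcal J}w_i(t_i-1).\tag{4.6}$$
*For a given set of observed sites, $w_i(t)$ depends on the enumeration and the recursion only through $s_1,\dots,s_t$ and $F_1,\dots,F_t$. Moreover,*
$$\Delta\le6\,\theta^2\sigma^2\,m(B,h).\tag{4.7}$$

*Proof.* In Steps 1–3 we condition on the labels and the seed. Expectations are under $P_{\theta,G}$, and $i$ ranges over the active windows of $\mathcal J$.

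For $t<t_i$, let $\xi_i$ be the part of window $i$ read by time $t$. Let $V$ be the family of all observations still unread. Write $V=(V_i,V_{-i})$, where $V_i$ is the part in window $i$. Put
$$\mathcal F_{i,t}=\sigma(M_t,V_{-i}),\qquad Q_{i,t}=\text{law of }\xi_i\text{ given }\mathcal F_{i,t},\qquad e_i(t)=\mathbb E\|Q_{i,t}G\|^2.$$

*Step 1: $e_i(t)$ is nonincreasing.* Let $t<t'<t_i$. Let $\xi_i$ refer to time $t$, and let $\zeta$ be the part of window $i$ read during $(t,t']$. Since $(\xi_i,\zeta)$ is a proper subvector, $\zeta$ has a product Gaussian law and is independent of $(\xi_i,\mathcal F_{i,t})$.

By (1.2), $\mathcal F_{i,t'}\subset\mathcal F_{i,t}\vee\sigma(\zeta)$. For each fixed value $z$ of the remaining variables, therefore,
$$Q_{i,t'}G(z)=\mathbb E\big[G(\xi_i,\zeta,z)\mid\mathcal F_{i,t'}\big]=\mathbb E\big[Q_{i,t}G(\zeta,z)\mid\mathcal F_{i,t'}\big].$$
Square, apply Jensen's inequality, integrate in $z$, and use the independence of $\zeta$ and $\mathcal F_{i,t}$. This gives $e_i(t')\le e_i(t)$. Also $e_i(0)=\|G\|^2\le\sigma^2$.

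*Step 2: the divergence grows only when a window is completed.* Let $\Delta_t$ be the divergence between the two conditional laws of $M_t$. Under $P_0$, $Z_{s_t}$ has law $\nu$ and is independent of $M_{t-1}$. Data processing and the chain rule give
$$\Delta_t\le\Delta_{t-1}+\mathbb E\,\mathrm{KL}\big(\text{law of }Z_{s_t}\text{ given }M_{t-1}\,\big\|\,\nu\big).$$
The last term vanishes unless $t=t_i$ for an active window $i$. In that case the conditional density with respect to $\nu$ is $1+\theta\,\mathbb E[Q_{i,t-1}G\mid M_{t-1}]$. Bounding KL by $\chi^2$ and applying Jensen's inequality, we obtain
$$\Delta_n\le\theta^2\sum_ie_i(t_i-1).\tag{4.8}$$

*Step 3: the open windows share the memory.* Fix $t$. Given $V$, the vectors $\xi_i$ of the open active windows are independent. Hence
$$\sum_{i\text{ open}}I(\xi_i;M_t\mid V)\le I\big((\xi_i)_i;M_t\mid V\big)\le H(M_t).$$

Fix one such $i$, and let $A$ be the set of its positions already read. The state $M_t$ is a function of $\xi_i$ and of values outside the window, and those values are independent of the whole window. So, given $V$, the channel from $\xi_i$ to $M_t$ depends only on $V_{-i}$.

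Given $V_{-i}$, the input $\xi_i$ has law $\nu^A$. Given $V$, it has law $(1+\theta G(\cdot,V_i))\nu^A$, which equals $\frac12\nu^A+\frac12Q'$ for some probability $Q'$. Mutual information is nonnegative and concave in the input law. Consequently
$$I(\xi_i;M_t\mid V)\ge\tfrac12I(\xi_i;M_t\mid V_{-i})=\tfrac12\,\mathbb E\,\mathrm{KL}(Q_{i,t}\,\|\,\nu^A).$$
Together with (4.5), this yields
$$\sum_{i\text{ open}}c_{i,h}(t)\,e_i(t)\le2\sigma^2H(M_t).\tag{4.9}$$

*Step 4: averaging.* Comparison with the probability $2^{-2|u|-1}$ on binary strings $u$ gives $H(M_t)\le(2\mathbb E|M_t|+1)\log2$. The average of this bound over the labels and the seed is at most $3B$.

Set $e_i(t)=0$ for inactive $i$, and let $w_i(t)$ be the average of $e_i(t)/\sigma^2$. The labels and the seed have the same law under both hypotheses, so $\Delta$ is at most the average of $\Delta_n$. Now (4.8) and (4.9) give (4.6). By Step 1, the weights $w_i(t_i-1)/6$ are feasible in (2.1), which gives (4.7). The stated dependence of $w_i(t)$ follows from its definition. ∎

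### 4.3. Proof of Theorem 1 (i)

Let $\varphi$ be the standard normal density. Let $\chi$ be smooth and supported in $(-1/2,1/2)$, with $\int\chi=0$ and $\chi(0)\ne0$. Put
$$\psi_k(u)=\frac{\chi((u-x_k)/h)}{\varphi(u)},\qquad 1\le k\le d.$$
Scale $\chi$ so that $|\psi_k|\le1$ for all $h\le1$, both for our $x$ and for all $x\in[0,1]^d$.

In the regression case put $\psi_0=\frac12(f-\int f\varphi)$ and $\tau=\int f\psi_0\varphi>0$. In the density case put $\psi_0=1$ and $\tau=1$. The function
$$G_{x,h}=\psi_0(Y_0)\prod_{k=1}^d\psi_k(X_{0,k})$$
of the window values is degenerate, and $\|G_{x,h}\|^2\le h^d$.

We verify (4.5) with $\sigma^2=4h^d$. Let $k=k(A)$, and let $U$ be the product of the factors carried by $A$. Then $|U|\le1$, $\int U\,d\nu^A=0$ and $\nu^A(U\ne0)\le h^k$. Put $u=|\int U\,dQ|\le1$ and $y=\log(e/h^k)$. For $\lambda\ge0$, the variational inequality for the divergence gives
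$$\mathrm{KL}(Q\,\|\,\nu^A)\ge\lambda u-\max_\pm\log\int e^{\pm\lambda U}d\nu^A\ge\lambda u-\tfrac12h^k\lambda^2e^\lambda.$$
Take $\lambda=uy/2$. Since $h^k=e^{1-y}$ and $ye^{1-y/2}\le2$, the right side is at least $u^2y/4$. On the other hand, $\|QG_{x,h}\|^2\le u^2h^{d-k}$. This proves (4.5).

Take $\theta=h^\beta/2$. By (4.4), passing from $P_0$ to $P_{\theta,G_{x,h}}$ changes $\Psi(z)$ by
$$\theta D^{-D}\tau\prod_{k=1}^d\chi\big((z_k-x_k)/h\big).\tag{4.10}$$
The Hölder norm of (4.10) is bounded uniformly in $h\le1$. The density $g$ stays above half its Gaussian value, and is unchanged in the regression case. Thus both fields belong to $\mathcal P$. Their values of $\Psi(x)$ differ by at least $ch^\beta$, and so do their values of $r(x)$ in the regression case.

At $h=h_*$, (4.7) and (2.3) give $\Delta\le6$. By the two-point inequality (Tsybakov, 2009, Theorem 2.2), two laws at divergence $\Delta$ whose targets differ by $\eta$ force a maximal squared risk of at least $\eta^2e^{-\Delta}/16$. The claim follows. ∎

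**Remark 2.** The lower bound uses only finitely dependent fields, so a faster mixing rate in (A3) would not improve the order of the risk.

### 4.4. Proof of Theorem 2

By (2.2), any $h\le1$ with $h^am(B,h)\asymp1$ satisfies $h\asymp h_*$. It therefore suffices to evaluate $m$ up to constants.

(i) Each full tile contains one window, and at most one of these is open at a time. Hence $m\asymp n$.

(ii) Each window spends $q^{N-1}-q^{N-2}$ steps with exactly one covariate read. Summing the $n$ constraints in (2.1) gives $m\le2qB/c_h(1)$. Conversely, at most $2q^{N-1}$ windows are open at once, each with cost at most $c_h(1)$. Constant weights give the matching bound, so
$$m\asymp\min\{n,\,qB/(h\ell)\}.$$
Solving (2.3) gives the stated rate.

(iii) The sites of a window lie in distinct residue classes. So each window has exactly one site read at one of the $3^N$ times when a residue class ends, and its cost is then at least $c_h(1)$. Thus $m\le3^NB/c_h(1)$.

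Now take any enumeration of the box. Of two adjacent interior sites, the one read later is the centre of a window opened by a covariate. Hence there are at least $cn$ such windows, and their costs never exceed $c_h(1)$. Constant weights give $m\ge c\min\{n,B/(h\ell)\}$. Both assertions follow.

(iv) Put $b=B/\log n$. For $0\le j\le d$ let
$$m_j=(nb^j)^{1/(j+1)}h^{-j/2},\qquad \tilde m=\min_jm_j.$$
Choose $h$ so that $h^a\tilde m=1$. Then $h^{2\beta}$ is the announced rate, $\ell\asymp\log n$, and $n^c\le\tilde m\le n$. We show that $m(B,h)\asymp\tilde m$ with probability tending to one.

Put $\lambda=b/\tilde m$ and $\delta_j=\min(1,\lambda h^{-j})$. Since $\lambda h^{-j}$ increases with $j$,
$$n\prod_{j=1}^d\delta_j=\min_{0\le j\le d}n\lambda^jh^{-j(j+1)/2}=\min_{0\le j\le d}\frac{m_j^{j+1}}{\tilde m^j}=\tilde m.\tag{4.11}$$
Generate the enumeration by sorting independent uniform marks on $[0,1]$. Let $\tau_{i1},\dots,\tau_{id}$ be the gaps between the $D=d+1$ ordered marks of window $i$. These ordered marks have constant density $D!$ and are independent of the ranks of the window's sites.

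*Upper bound for $m$.* During its $j$th gap a window costs at least $c_h(j)\ge h^j\ell$. Integrating the constraints over $[0,1]$ shows that feasible weights satisfy
$$\sum_iw_i\sum_j\tau_{ij}h^j\ell\le B.$$
So the windows with some $\tau_{ij}>\delta_j$ have total weight at most $B/(\lambda\ell)\le C\tilde m$. By (4.11), the number of remaining windows has mean $O(\tilde m)$. Its variance is also $O(\tilde m)$, because disjoint windows have independent marks. Hence $m\le C\tilde m$ with probability tending to one.

*Lower bound for $m$.* From a class of at least $cn$ disjoint windows, keep those whose centre is read last and for which $\tau_{ij}\le\delta_j/(2d)$ for all $j$. Each is kept with probability at least $c\prod_j\delta_j$. So at least $c\tilde m$ are kept, with probability tending to one.

A kept window that is in its $j$th gap at mark $u$ costs $c_h(j)\le dh^j\ell$, and its $j$th mark lies in $[u-\delta_j,u]$. Each such interval is contained in one of $O(n)$ fixed intervals of length $2\delta_j$. The number of kept windows with $j$th mark in a given fixed interval is binomial with mean at most $C\tilde m\delta_j$.

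By (4.1) and a union bound, with probability tending to one the load is at all times at most
$$C\sum_{j=1}^dh^j\ell\,(\tilde m\delta_j+\log n)\le C(\tilde m\lambda\ell+\log n)\le CB.$$
Giving the kept windows weight $1/C$ yields $m\ge c\tilde m$. ∎

### 4.5. Proof of Theorem 3

Put $h=B^{-1/(a-1)}$ and $b=B/c_h(1)=h^{-a}/\ell$. Then $\ell\asymp\log n$ and $n^c\le b\le n^{1-\varepsilon}$.

*Lower bound.* Use the two fields of Section 4.3 with this $h$, and apply Proposition 1 conditionally on $\mathbf s$. Let $O_t$ be the set of windows with exactly one site read at time $t$. By (4.6), $\sum_{i\in O_t}w_i(t)\le6b$. By monotonicity,
$$\sum_iw_i(t_i-1)\le\sum_{t<n}\sum_{i\in O_t}w_i(t)\,\mathbf 1\{s_{t+1}\in i+W\}.$$
Both $O_t$ and $w_i(t)$ are functions of $s_1,\dots,s_t$. Given these sites, each indicator has mean $d/(n-t)$. The expectation of the sum is therefore at most $Cb\log n$.

The divergence between the two laws of $(M_n,\omega,\mathbf s)$ is thus at most $Ch^ab\log n\le C$. The two-point inequality gives $R^{\rm on}\ge ch^{2\beta}$.

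*Upper bound.* Let the seed supply the order statistics of $n$ independent uniforms, and give the $t$th to $s_t$. The sites then carry independent uniform marks. Fix a class of at least $cn$ disjoint windows. For integers $0\le j\le\varepsilon\log_2n/(2D)$, let *period* $j$ consist of the marks in $(1-2^{-j},1-2^{-j-1}]$.

At the start of each period choose $\lfloor\delta b\rfloor$ untouched windows of the class, or all of them if there are fewer. Run the registers of Section 4.1 on these windows. Abandon a window if it opens at its centre or is unfinished when the period ends. This uses only past sites, and the load never exceeds $\delta B$. For small $\delta$, the argument of Section 4.1 gives memory $B$ and failure probability at most $ne^{-\delta B/\ell}$.

The number of untouched windows at the start of period $j$ is binomial with mean at least $cn2^{-jD}\ge cn^{1-\varepsilon/2}$, which is much larger than $b$. Given the marks before the period, each chosen window is completed without being abandoned with probability $2^{-D}(1-1/D)$, independently of the others.

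By binomial tail bounds, outside an event of probability $O(e^{-n^c})$, the set $\mathcal A$ of windows so completed has size at least $cb\log n\asymp h^{-a}$. Given all marks, $\mathcal A$ is fixed and (4.2) applies. The output is bounded (take $0$ if $\mathcal A$ is empty), so the exceptional events are negligible. ∎

### 4.6. Proof of Theorem 4

*Lower bound.* Let
$$J=\big\lceil C_2\min\{B^{1/d},\,m(B,1)^{1/a}\}\big\rceil,$$
with $C_2$ large. Cut $[0,1]^d$ into $J^d$ equal cubes with centres $x^{(j)}$. For $\eta\in\{\pm1\}^{J^d}$ put $G_\eta=\sum_j\eta_jG_{x^{(j)},1/J}$, and let $\theta=J^{-\beta}/2$. The summands have disjoint supports. So $G_\eta$ is degenerate and bounded by $1$, and $P_{\theta,G_\eta}\in\mathcal P$.

The Varshamov–Gilbert lemma gives at least $2^{J^d/8}$ sign vectors at mutual Hamming distance at least $J^d/8$. By (4.10), the corresponding functions $\Psi$ are at squared $L^2$ distance at least $cJ^{-2\beta}$ from one another. Draw $\eta$ uniformly among them.

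Pinsker's inequality gives $|QG_\eta|^2\le2\,\mathrm{KL}(Q\,\|\,\nu^A)$. So Proposition 1 applies with $h=1$ and $\sigma^2=2$. Using also $H(M_n)\le3B$, we get
$$I(\eta;M_n,\omega)\le\min\{3B,\ 12\theta^2m(B,1)\}\le3J^d/C_2^d.$$
For large $C_2$, Fano's inequality gives $R^{\rm int}\ge cJ^{-2\beta}\asymp\rho(B)$.

*Upper bound.* Put $b=\lfloor\delta B/\log n\rfloor\ge1$, with $\delta$ small. At $h=1$, the constraint matrix of (2.1) has consecutive ones in every column. It is therefore totally unimodular, and $m(b,1)$ is attained by weights in $\{0,1\}$. Passing to one class gives a set $\mathcal A$ of at least $c\,m(b,1)$ disjoint windows, at most $b$ of which are open at any time.

Let $J=\lfloor\min\{b^{1/d},m(b,1)^{1/a}\}\rfloor$. On each of the $J^d$ cubes take the rescaled copy of a fixed orthonormal basis of the polynomials of degree at most $\lfloor\beta\rfloor$. For each basis function $\phi$, estimate $\int\phi\Psi$ by
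$$|\mathcal A|^{-1}\sum_{i\in\mathcal A}f(Y_i)\phi(X_i).$$
Since $|\phi|\le CJ^{d/2}$, Lemma 1 bounds each variance by $C/|\mathcal A|$. The resulting projection estimator has MISE at most
$$C\big(J^{-2\beta}+J^d/|\mathcal A|\big)\le CJ^{-2\beta}.$$

For each open window, store the cell indices of its read covariates exactly. Store their positions within the cells, the value $f(Y_i)$, and the running sums with precision $n^{-C}$. For large $C$ this adds $O(1/n)$ to the MISE. The memory is $O((b+J^d)\log n)$, which is at most $B$ for small $\delta$. Finally, scaling the weights in (2.1) gives $m(b,1)\ge c\,m(B/\log n,1)$. Hence $J^{-2\beta}+1/n\le C\rho(B/\log n)$. ∎
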